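# Bandwidth Selection as Implicit Bias Correction: The Role of the Dimension of the Estimand

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks what follows from being able to estimate the optimal bandwidth of a density-weighted average, or of a kernel average, whose $p$ coordinates share one bandwidth. Suppose that the minimum of squared bias plus variance declines at a polynomial rate, polynomially more slowly than the variance at a fixed bandwidth. Suppose also that the variance can be estimated, and that some selector comes within a factor $1+\epsilon$ of the minimum with probability $1-\epsilon$. No expansion of the bias is assumed.

Running the selector on subsamples is shown to yield an estimator whose squared error is at most a fraction $\eta=C\epsilon^{c\omega/p}$ of the minimum, for any chosen $\omega\in(0,1]$. The probability of failure, averaged over sample sizes on a logarithmic scale, is at most $\omega+\eta$. For $\sqrt n$-consistent estimators, error is measured net of the first-order term common to all bandwidths. Lower bounds in two concrete models show that the exponent $\omega/p$ has the right order for every $p\ge2$. In the same models the optimal bandwidth is known to any prescribed accuracy and is nonetheless minimax in order at every large sample size.

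JEL Classification: C14

KEYWORDS: Bandwidth selection, density-weighted averages, $m$-out-of-$n$ resampling, bias correction, envelope theorem, lower bounds

## 1 Introduction

Work on bandwidth selection for semiparametric estimators usually derives the bandwidth that minimizes the leading terms of the mean squared error, and then proposes a way to estimate it. For density-weighted averages this was done by Härdle and Tsybakov (1993) and Powell and Stoker (1996). Goh (2007), following a suggestion of Horowitz (1998), estimates the optimal bandwidth at a resample size $m<n$ and rescales it. His method needs no explicit bias correction, although he remarks that an estimate of the optimal bandwidth must involve the bias at least implicitly. He closes by asking how the sampling behaviour of a bandwidth estimator is related to that of the resulting semiparametric estimator.

This paper measures how much information about the estimand a bandwidth selector must contain. The answer determines whether the optimal bandwidth is a sensible target. If every accurate selector can be turned into a much better estimator, then the target can be reached only in models where one should be doing something else.

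Earlier results point in both directions. When the bias is asymptotically a fixed vector times a known power of the bandwidth, a generalized jackknife removes its leading term (Schucany and Sommers, 1977; Powell et al., 1989). Loader (1999) argued that plug-in selectors are outperformed by their own pilot estimates, and his is the closest antecedent of the question studied here. These arguments depend on the form of the bias or of the selector. On the other hand, when the estimand is an entire density, Stone (1984) showed that cross-validation is asymptotically optimal for every bounded density, so that accurate selection needs no surplus smoothness.

The results below show that the dimension $p$ of the estimand governs the matter. Let $R_n$ be the minimum of squared bias plus variance at sample size $n$, and let $\epsilon$ measure the accuracy of the selector. Under the conditions of Section 3.1, the squared error can be reduced to

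$$C\epsilon^{c\omega/p}R_n$$

outside a proportion of about $\omega$ of the sample sizes. The selector and the model are otherwise arbitrary. For every $p\ge2$ there are models in which no estimator does better, apart from the values of $c$ and $C$. An unbounded gain at almost all sample sizes is therefore guaranteed precisely when $p=o(\log(1/\epsilon))$.

The vector case is the usual one for average derivatives and conditional covariances, and it differs in kind from the scalar case. A selector reveals differences between the squared *lengths* of bias vectors. On a line, this locates the estimand. In two or more dimensions the bias can turn in a new direction without the selector noticing, and it can do so at any given sample size. The upper bound rests on the fact that it cannot do so often.

Several related literatures address different questions. Hall and Marron (1991) bound the accuracy of selectors within given smoothness classes. Armstrong and Kolesár (2020) show that bandwidths based on pointwise asymptotics can behave poorly over such classes. Cattaneo et al. (2024) give higher-order distribution theory for density-weighted average derivatives. The superefficiency of Brown et al. (1997) is measured against a minimax rate, whereas $R_n$ here is computed at the true distribution.

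The proofs borrow three ideas. Recovering a value function from optimal choices is the envelope argument of Myerson (1981) and Milgrom and Segal (2002). Counting new directions by a determinant is familiar from Lai and Wei (1982) and Abbasi-Yadkori et al. (2011). Random-sign perturbations, and their superposition over many scales, are used by Bickel and Ritov (1988) and Ritov and Bickel (1990).

Section 2 describes the estimators and gives examples. Section 3 states the assumptions and the two theorems, which are proved in Sections 4 and 5. Section 6 concludes, and the appendix proves three lemmas.

**A word on notation**

The Euclidean norm is $\|\cdot\|$, and $\|a\|_\Omega^2\equiv a^T\Omega a$. Symmetric matrices are compared in the positive semidefinite order. Statistics are jointly measurable in the data and the bandwidth. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $p$, $\epsilon$, $\omega$ or a sample size.

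## 2 Density-weighted averages and related estimators

Let $X_1,X_2,\ldots$ be iid with distribution $P$, and let $\theta=\theta(P)\in\mathbb R^p$. Consider estimators indexed by a bandwidth $h\in\mathcal H$ and written as

$$\hat\theta_n(h)=\theta+L_n+b(h)+\xi_n(h),\qquad L_n\equiv\frac1n\sum_{i=1}^n\psi(X_i).\tag{1}$$

Here $b(h)$ is a nonrandom bias, $\xi_n(h)$ is noise, and $L_n$ is a first-order term that does not depend on $h$. The case $\psi=0$ is allowed.

For a known $\kappa\ge1$ and a positive variance function $v$, define the criterion at sample size $m$ and its optimal value by

$$M_m(h)\equiv\|b(h)\|^2+m^{-\kappa}v(h),\qquad R_m\equiv\inf_{h\in\mathcal H}M_m(h).\tag{2}$$

It is convenient to let $m$ be real, and to put $M_m(h)=\infty$ for $h\notin\mathcal H$. Each of $\psi$, $b$, $v$ and $\mathcal H$ may depend on $P$. Directly from (2),

$$R_n\le R_m\le(n/m)^\kappa R_n\qquad(m\le n).\tag{3}$$

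### 2.1 Examples

**Example 1** (Density-weighted averages). Let

$$\hat\theta_n(h)=\binom n2^{-1}\sum_{i<j}g(X_i,X_j,h),$$

with $g$ symmetric in the observations. For a response $Y$, regressors $W\in\mathbb R^d$ and a symmetric kernel $K$, the choice

$$g(X_1,X_2,h)=-h^{-d-1}\,\nabla K\big((W_1-W_2)/h\big)(Y_1-Y_2)$$

gives the density-weighted average derivative, for which $p=d$. Average densities and density-weighted conditional covariances are also U-statistics of this type.

Write $\bar g_h(X_1)\equiv E[g(X_1,X_2,h)\mid X_1]$, and let $\bar g_0$ be its limit as $h\to0$, with $E\bar g_0=\theta$. Then (1) holds with $\psi=2(\bar g_0-\theta)$ and $b(h)=E\bar g_h-\theta$. With $\kappa=2$ and $v(h)\sim2E\|g\|^2$, the criterion (2) is that of Powell and Stoker (1996) and Goh (2007), except that the bias is left unexpanded. Hoeffding's decomposition gives

$$E\|\xi_n(h)\|^2\le\frac4nE\|\bar g_h-\bar g_0\|^2+\frac{2}{n(n-1)}E\|g\|^2.\tag{4}$$

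**Example 2** (Kernel averages). Let $\hat\theta_n(h)=n^{-1}\sum_ig(X_i,h)$, as in the estimation of a density at $p$ points or of its gradient at one point. Take $\psi=0$, $b(h)=Eg-\theta$, $\kappa=1$ and $v(h)=E\|g\|^2$. Then $E\|\xi_n(h)\|^2\le v(h)/n$.

**Remark 1.** An estimator $T_n$ will be judged by the size of $T_n-\theta-L_n$. In Example 2 this is its estimation error. In Example 1 it is the second-order remainder, which is the quantity whose mean square the criterion (2) approximates. No claim is made about the covariance of this remainder with $L_n$.

## 3 Main Results

### 3.1 Setup and assumptions

A *selector* is a pair of statistics $(\hat h_m,\hat v_m)$ computed from $\lfloor m\rfloor$ observations, where $\hat v_m>0$ estimates $v(\hat h_m)$. Fix constants $\rho\in(0,\kappa/2]$, $A\ge1$, $\epsilon\in(0,1/2]$ and $m_0\ge2$.

**Assumption 1.** *For real $n\ge m\ge m_0$, $R_n>0$ and*
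$$A^{-1}(n/m)^{\rho}\le R_m/R_n\le A(n/m)^{\kappa-\rho}.$$

**Assumption 2.** *If $m\ge m_0$ and $M_m(h)\le2R_m$, then for all integers $n\ge m$ and all $\lambda>0$,*
$$P\big[\|\xi_n(h)\|^2>\lambda\{n^{-\kappa}v(h)+\epsilon R_m\}\big]\le A/\lambda+\epsilon.$$

**Assumption 3.** *For every $m\ge m_0$, with probability at least $1-\epsilon$,*
$$M_m(\hat h_m)\le(1+\epsilon)R_m\qquad\text{and}\qquad|\hat v_m/v(\hat h_m)-1|\le\epsilon.\tag{5}$$

The selector is said to be *accurate at $m$* when (5) holds.

Assumption 1 says that there is a real trade-off between bias and variance. It holds for some $\rho$ whenever $R_n\asymp n^{-r}$ with $0<r<\kappa$. It does not require $b$ to be continuous, or to have monotone length or a limiting direction.

Assumption 2 says that $n^{-\kappa}v(h)$ accounts for the noise. It always holds in Example 2. In Example 1, (4) and Markov's inequality show that it holds with $A=6$ if the bandwidths concerned satisfy

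$$E\|g\|^2\le v(h),\qquad E\|\bar g_h-\bar g_0\|^2\le\|b(h)\|\sqrt{\epsilon\,v(h)}.\tag{6}$$

Consider in particular the setting of Goh (2007), in which $b(h)=h^\alpha\{B+o(1)\}$ with $B\neq0$, $E\|\bar g_h-\bar g_0\|^2=O(h^{2\alpha})$, and $E\|g\|^2\sim Qh^{-\gamma}$. Take $v(h)=2Qh^{-\gamma}$ and $\mathcal H=(0,h_0]$ with $h_0$ small. Then $R_m\asymp m^{-4\alpha/(2\alpha+\gamma)}$, and (6) holds for large $m$. Any ratio-consistent estimate of the optimal bandwidth, together with a consistent estimate of $Q$, satisfies Assumption 3 for every $\epsilon$, with $m_0$ depending on $\epsilon$ and $P$.

Performance will be averaged over sample sizes on a logarithmic scale. Call $[2^k,2^{k+1})$ the $k$th *octave*. Given sample sizes $n_1,\ldots,n_N$, one from each of $N$ consecutive octaves, and a sequence of estimators $T=(T_n)$, put

$$\Pi_N(T,\eta)\equiv\frac1N\sum_{l=1}^NP\big[\|T_{n_l}-\theta-L_{n_l}\|^2>\eta R_{n_l}\big].$$

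This is the frequency with which $T$ fails to improve on the optimal value by the factor $\eta$.

### 3.2 Bias correction from selected bandwidths

Choose $\omega\in(0,1]$ and set

$$q\equiv\Big\lceil\frac{14\kappa}\rho\Big\rceil,\qquad S\equiv\Big\lfloor\frac{\log_2(1/\epsilon)}{4\kappa}\Big\rfloor,\qquad J\equiv\Big\lfloor\frac{\omega S}{24pq}\Big\rfloor,$$

$$\Gamma\equiv2^{2\kappa J},\qquad G\equiv\lceil\epsilon^{-1/2}\rceil,\qquad\delta\equiv2^{\kappa/G}-1.$$

Let $n$ lie in octave $k$. If $J=0$ or $k\le S$, put $\tilde\theta_n=0$. Otherwise let $j\equiv k-J$ and $I_k\equiv\{k-S,\ldots,k-qJ\}$, and proceed as follows.

*Step 1.* Apply the selector to initial segments of the odd-numbered observations. Write $\hat V(m)\equiv m^{-\kappa}\hat v_m$, and for $i\in I_k$ compute

$$\hat D_{ij}\equiv\delta\sum_{l=iG+1}^{jG}\hat V(2^{l/G})-\hat V(2^i)+\hat V(2^j).\tag{7}$$

*Step 2.* For $i\in I_k\cup\{j\}$, let $t_i$ be the estimator (1) computed from the even-numbered observations with bandwidth $\hat h_{2^i}$.

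*Step 3.* Let $\hat z$ minimize

$$\|z-t_j\|^2+\Gamma^2\sum_{i\in I_k}\frac{F_i(z)^2}{\hat V(2^i)},\qquad F_i(z)\equiv\|t_i-z\|^2-\|t_j-z\|^2-\hat D_{ij}.\tag{8}$$

Each $F_i$ is affine in $z$, so this is a ridge regression.

*Step 4.* Repeat with the two halves interchanged. Let $\tilde\theta_n$ be the average of the two values of $\hat z$, weighted by the numbers of observations used in Step 2.

The idea is as follows. By the envelope theorem, the derivative of $R_m$ with respect to $\log m$ is $-\kappa$ times the variance at the optimal bandwidth. It follows that (7) estimates the difference between the squared biases of $t_i$ and $t_j$. Each equation $F_i(z)=0$ then describes a hyperplane passing close to $\theta+L_n$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. There are constants $c,C>0$, depending only on $(\kappa,\rho,A)$, with the following property. Let*
$$\eta\equiv C\epsilon^{c\omega/p}.$$
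*If $n_1\ge Cm_0/\epsilon$ and $N\ge\log_2(1/\epsilon)$, then*
$$\Pi_N(\tilde\theta,\eta)\le\omega+\eta.$$
*If $p=1$, then also $P[\|\tilde\theta_n-\theta-L_n\|^2>\eta R_n]\le\eta$ for every $n\ge Cm_0/\epsilon$.*

*Proof.* See Section 4. □

**Remark 2.** Besides the selector and the family $\hat\theta_n(h)$, the construction uses only $\kappa$, $\rho$, $\epsilon$, $\omega$ and $p$. It needs no knowledge of the model or of why the selector works. The number $p$ enters the proof only as a bound on the dimension of the span of the bias vectors. The theorem therefore also covers estimands of higher dimension whose biases lie in an unknown $p$-dimensional subspace.

### 3.3 Limits to the improvement

The next theorem shows that the factors $\omega$ and $1/p$ in the exponent are both necessary. It concerns two problems. In each, $W$ is uniform on $[0,1]$, the errors $e\in\mathbb R$ and $e'\in\mathbb R^p$ are standard normal, and $W,e,e'$ are independent. Bandwidths have the form $h=1/H$ with $H$ an integer.

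*Problem A* ($\kappa=1$). One observes $W$ and $Z=\mu(W)+e'$, and the estimand is $\theta=\mu(0+)$. The estimator is that of Example 2, with $g(X,1/H)=HZ\,1\{W\le1/H\}$.

*Problem B* ($\kappa=2$). One also observes $Y=\nu(W)+e$, and the estimand is $\theta=\int_0^1\nu\mu$. This is the product term in the density-weighted conditional covariance of $Y$ and $Z$. The estimator is that of Example 1, with

$$g(X_1,X_2,1/H)=\tfrac12\mathcal D_H(W_1-W_2)(Y_1Z_2+Y_2Z_1),\qquad\mathcal D_H(w)\equiv1+2\sum_{k=1}^H\cos2\pi kw.$$

Here $v=2E\|g\|^2$ and $\psi=\nu(W)Z+\mu(W)Y-2\theta$.

**Theorem 2.** *There are absolute constants $A,c,C$ such that, for either problem, every $p\ge2$ and every $\epsilon\in(0,1/2]$, there is a model $\mathcal P$ with the following properties. Put $m_0\equiv C(p/\epsilon)^6$.*

*(a) Assumptions 1–3 hold at every $P\in\mathcal P$, with $\rho=\kappa/5$ and a single nonrandom selector.*

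*(b) For every $n\ge m_0$ and every estimator $T_n$,*
$$\sup_{P\in\mathcal P}P\big[\|T_n-\theta-L_n\|^2>cR_n\big]\ge\tfrac15.$$

*(c) There is one prior $\pi$ on $\mathcal P$ such that, for every $\omega\in(0,1/5]$, every $n\ge m_0$ and every estimator $T_n$,*
$$\int P\big[\|T_n-\theta-L_n\|^2>c\,\epsilon^{30\omega/p}R_n\big]\,d\pi(P)\ge\omega.$$

*Parts (b) and (c) remain true if $L_n$ is deleted.*

*Proof.* See Section 5. □

Part (b) shows that the last assertion of Theorem 1 fails for every $p\ge2$, since the constant in (b) does not depend on $\epsilon$. For small $\epsilon$ these models have two contrasting features. The optimal bandwidth is minimax in order at every large $n$. Yet one estimator beats it by a large factor, at every $P$, for most $n$.

The two theorems can be combined. Say that the optimal bandwidth is *$\eta$-efficient* on a model if, for every sequence $T$, some $P$ in the model has $\limsup_N\Pi_N(T,\eta)\ge\eta$ along $n_l=2^l$.

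**Corollary 1.** *(i) Suppose that one selector satisfies Assumptions 1–3 throughout a model, with only $m_0$ allowed to depend on $P$. If the optimal bandwidth is $\eta$-efficient, then $\epsilon\ge e^{-C_\eta p}$, where $C_\eta$ depends only on $(\eta,\kappa,\rho,A)$.*

*(ii) There is an absolute $\eta_0>0$ such that, for every $p\ge2$, the optimal bandwidth is $\eta_0$-efficient on the models of Theorem 2 with $\epsilon=e^{-p}$.*

*Proof.* (i) Apply Theorem 1 with $\omega=\eta/3$. If $C\epsilon^{c\eta/(3p)}\le\eta/3$, then $\limsup_N\Pi_N(\tilde\theta,\eta)\le2\eta/3$ at every $P$, which contradicts $\eta$-efficiency. Hence $\epsilon>\{\eta/(3C)\}^{3p/(c\eta)}$.

(ii) Theorem 2(c) with $\omega=1/5$ gives $\liminf_N\int\Pi_N(T,ce^{-6})\,d\pi\ge1/5$. Since $\Pi_N\le1$, Fatou's lemma gives $\int\limsup_N\Pi_N(T,ce^{-6})\,d\pi\ge1/5$. Take $\eta_0=\min\{1/5,ce^{-6}\}$. □

The smallest $\epsilon$ compatible with an efficient optimal bandwidth is thus exponentially small in $p$. In particular, if $p$ is fixed and the conditions of part (i) hold for every $\epsilon$ with the same $(\kappa,\rho,A)$, then the optimal bandwidth is not $\eta$-efficient for any $\eta>0$.

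**Remark 3.** Consider sample sizes between $n$ and $n^2$, and a selector with $\epsilon=n^{-\tau}$ and $m_0=o(n^{1-\tau})$, where $0<\tau<1/7$. If $p=o(\log n)$, Theorem 1 gives an unbounded gain outside a vanishing proportion of these sample sizes. If $p\asymp\log n$, Theorem 2 shows that such a gain can be impossible. For polynomially accurate selectors the critical dimension is therefore $\log n$.

## 4 Proof of Theorem 1

Constants in this section depend only on $(\kappa,\rho,A)$. Put $c_0\equiv\rho/(192\kappa q)<1/4$. The definitions of $S$ and $J$ give $J\ge\omega\log_2(1/\epsilon)/(96\kappa pq)-2$, so that

$$2^{-\rho J/2}\le2^\rho\epsilon^{c_0\omega/p}.\tag{9}$$

The theorem will be proved with $c=c_0$. If $J$ is below a fixed constant $J_0$, then (9) gives $\eta\ge1$ for large $C$, and there is nothing to prove. Assume therefore that $J\ge J_0$, where $J_0\ge2$ is sufficiently large. Then $\Gamma\ge16$ and $1\le qJ\le S/24$.

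Consider the half of the construction in which the odd-numbered observations select the bandwidths. Write

$$r_i\equiv R_{2^i}^{1/2},\qquad b_i\equiv b(\hat h_{2^i}).$$

Put $\beta_i\equiv b_i/r_i$ if the selector is accurate at $2^i$, and $\beta_i\equiv0$ otherwise. Thus $\|\beta_i\|^2\le2$ always. The random vectors $\beta_i$ are the same for every $n$.

Let $K_0\equiv(3A)^{1/\rho}$. The condition $n\ge Cm_0/\epsilon$ ensures that every subsample size used is at least $K_0m_0$.

**Lemma 1.** *If $m\ge K_0m_0$ and the selector is accurate at $m$, then*
$$\tfrac12K_0^{-\kappa}R_m\le\hat V(m)\le3R_m\qquad\text{and}\qquad\|b(\hat h_m)\|^2\ge K_0^{-\kappa}R_m.$$

*Proof.* See Appendix A.1. □

**Lemma 2.** *Let $i<j$ and $2^i\ge m_0$. If the selector is accurate at $2^{l/G}$ for all integers $l\in[iG,jG]$, then*
$$\big|\hat D_{ij}-(\|b_i\|^2-\|b_j\|^2)\big|\le C\sqrt\epsilon\,r_i^2.$$

*Proof.* See Appendix A.2. □

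Define

$$\Omega_k\equiv\mathrm{Id}+\Gamma^2\sum_{i\in I_k}\beta_i\beta_i^T,$$

and call octave $k$ *exposed* if

$$\beta_{k-J}^T\Omega_k^{-1}\beta_{k-J}>1/\Gamma.\tag{10}$$

Informally, an octave is exposed when the bias of $t_j$ has a component in a direction that the earlier biases have not explored.

For $n$ in octave $k$, write $t_i=\vartheta+b_i+\xi_i$, where $\vartheta$ is $\theta$ plus the average of $\psi$ over the even-numbered observations. Let $\mathcal E_n$ be the event that the selector is accurate at all grid points $2^{l/G}$ in $[2^{k-S},2^{k-J}]$, and that

$$\|\xi_i\|^2\le2^{-\rho(k-i)/2}r_k^2\qquad\text{for all }i\in I_k\cup\{j\}.\tag{11}$$

**Proposition 1.** *We have $P[\mathcal E_n^c]\le C(2^{-\rho J/2}+\epsilon^{1/4})$. If $\mathcal E_n$ occurs and $k$ is not exposed, then*
$$\|\hat z-\vartheta\|^2\le C2^{-\rho J/2}r_k^2.$$

*Proof.* There are at most $SG+1$ grid points. The probability that the selector is inaccurate at one of them is at most $(SG+1)\epsilon\le C\epsilon^{1/4}$.

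Condition on odd-numbered observations for which the selector is accurate throughout. The even-numbered observations are independent of these, and their number $n'$ is at least $2^{k-1}$. For $J\le k-i\le S$ we have $\epsilon\le2^{-4\kappa(k-i)}$. Hence, by (5) and Assumption 1,

$$(n')^{-\kappa}v(\hat h_{2^i})+\epsilon r_i^2\le C2^{-\kappa(k-i)}r_i^2\le C2^{-\rho(k-i)}r_k^2.$$

By Assumption 2, the $i$th inequality in (11) fails with probability at most $C2^{-\rho(k-i)/2}+\epsilon$. Summing over $i$ proves the first assertion.

Now suppose that $\mathcal E_n$ occurs. Put

$$a\equiv\hat z-\vartheta,\qquad d_i\equiv t_i-t_j,\qquad f_i\equiv F_i(\vartheta),\qquad\hat V_i\equiv\hat V(2^i).$$

Since $F_i(\vartheta+a)=f_i-2d_i^Ta$, the first-order condition for (8) is

$$\hat\Omega a=b_j+\xi_j+2\Gamma^2\sum_{i\in I_k}\frac{f_id_i}{\hat V_i},\qquad\hat\Omega\equiv\mathrm{Id}+4\Gamma^2\sum_{i\in I_k}\frac{d_id_i^T}{\hat V_i}.$$

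Take the inner product with $a$ and apply the Cauchy–Schwarz inequality to each of the three terms on the right. This gives

$$\|a\|\le\|a\|_{\hat\Omega}\le\|b_j\|_{\hat\Omega^{-1}}+\|\xi_j\|+\Gamma\Big(\sum_{i\in I_k}f_i^2/\hat V_i\Big)^{1/2}.\tag{12}$$

*The third term in (12).* By definition,

$$f_i=2b_i^T\xi_i+\|\xi_i\|^2-2b_j^T\xi_j-\|\xi_j\|^2+\big(\|b_i\|^2-\|b_j\|^2-\hat D_{ij}\big).$$

We have $\|\xi_i\|,\|\xi_j\|\le r_k\le r_j\le r_i$. By (3) and Assumption 1,

$$r_j^2\le2^{\kappa J}r_k^2,\qquad A^{-1}2^{\rho(k-i)}r_k^2\le r_i^2\le2^{\kappa(k-i)}r_k^2.\tag{13}$$

Lemma 2, (11), (13) and the bound $\sqrt\epsilon\le2^{-2\kappa(k-i)}$ therefore yield

$$\frac{|f_i|}{r_i}\le C\Big(\|\xi_i\|+\frac{r_j^2}{r_i}+\sqrt\epsilon\,r_i\Big)\le C2^{\kappa J}2^{-\rho(k-i)/4}r_k.$$

Every $i\in I_k$ has $k-i\ge qJ$, and $\rho q\ge14\kappa$. By Lemma 1,

$$\Gamma^2\sum_{i\in I_k}f_i^2/\hat V_i\le C2^{6\kappa J-\rho qJ/2}r_k^2\le C2^{-\kappa J}r_k^2.\tag{14}$$

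*The first term in (12).* Since $d_i-b_i=\xi_i-b_j-\xi_j$, we have $\|d_i/r_i-\beta_i\|\le Cr_j/r_i$. By (13),

$$\Gamma^2\sum_{i\in I_k}\|d_i/r_i-\beta_i\|^2\le C2^{5\kappa J-\rho qJ}\le1,$$

provided that $J_0$ is large. Using $\hat V_i\le3r_i^2$, we obtain for every vector $u$

$$u^T\Omega_ku\le3\|u\|^2+2\Gamma^2\sum_{i\in I_k}\frac{(u^Td_i)^2}{r_i^2}\le3u^T\hat\Omega u.$$

Hence $\hat\Omega^{-1}\le3\Omega_k^{-1}$. If $k$ is not exposed, it follows that

$$\|b_j\|_{\hat\Omega^{-1}}^2\le3r_j^2/\Gamma\le3\cdot2^{-\kappa J}r_k^2.\tag{15}$$

Substituting (11), (14) and (15) in (12) completes the proof. □

**Lemma 3.** *On every sample path, any $\lfloor S/2\rfloor$ consecutive octaves contain at most $3pqJ$ exposed octaves.*

*Proof.* Suppose that there are more. Then one can choose exposed octaves $k_1<\cdots<k_{3p}$ among them with successive gaps of at least $qJ$. Put $x_s\equiv\beta_{k_s-J}$ and

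$$\Sigma_l\equiv\mathrm{Id}+\Gamma^2\sum_{s<l}x_sx_s^T,\qquad l=1,\ldots,3p+1.$$

For $s<l\le3p$ we have $k_l-S\le k_s-J\le k_l-qJ$, so that $k_s-J\in I_{k_l}$. Thus $\Sigma_l\le\Omega_{k_l}$, and (10) gives

$$\frac{\det\Sigma_{l+1}}{\det\Sigma_l}=1+\Gamma^2x_l^T\Sigma_l^{-1}x_l>\Gamma.$$

Consequently $\det\Sigma_{3p+1}>\Gamma^{3p}$. But $\|x_s\|^2\le2$, so the inequality of arithmetic and geometric means gives

$$\det\Sigma_{3p+1}\le\big(p^{-1}\operatorname{tr}\Sigma_{3p+1}\big)^p\le(1+6\Gamma^2)^p<\Gamma^{3p},$$

because $\Gamma\ge16$. This is a contradiction. □

The proof of the theorem can now be completed. Proposition 1 and Lemma 3 apply to both halves of the construction. The weighted average of the two values of $\vartheta$ is exactly $\theta+L_n$, and $r_k^2\le2^\kappa R_n$ by (3). In view of (9), for large $C$,

$$P\big[\|\tilde\theta_n-\theta-L_n\|^2>\eta R_n\big]\le\eta+P[\,k\text{ is exposed for one of the halves}\,].\tag{16}$$

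Since $N\ge S\ge24$, the $N$ octaves can be covered by at most $4N/S$ runs of length $\lfloor S/2\rfloor$. By Lemma 3, the number that are exposed for one of the halves is at most

$$2\cdot3pqJ\cdot4N/S\le\omega N$$

on every sample path. Averaging (16) over $n_1,\ldots,n_N$ gives $\Pi_N(\tilde\theta,\eta)\le\omega+\eta$.

Finally, let $p=1$. On $\mathcal E_n$, Lemma 1 gives $\Omega_k\ge\Gamma^2K_0^{-\kappa}$. The left side of (10) is then at most $2K_0^\kappa/\Gamma^2$, which is below $1/\Gamma$ for large $J_0$. Thus $k$ is not exposed on $\mathcal E_n$, and the last assertion follows from Proposition 1. □

## 5 Proof of Theorem 2

Constants in this section are absolute. The model fixes the length of the bias up to a relative error of order $\epsilon$ and leaves its direction free. The prior then introduces new directions at regular intervals on the logarithmic scale.

**The model.** Let $H_*\equiv\lceil C_1p/\epsilon\rceil$ and $\mathcal H\equiv\{1/H:H=H_*,H_*+1,\ldots\}$. Consider all locally Lipschitz curves $B:[H_*,\infty)\to\mathbb R^p$ such that

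$$\big|H^4\|B(H)\|^2-1\big|\le\epsilon/8,\qquad\|B'(H)\|\le C_0H^{-3}\ \text{ almost everywhere.}\tag{17}$$

The constant $C_0$ is determined below, and $C_1$ is then taken sufficiently large.

In Problem A, set

$$\mu(w)\equiv B(H_*)-B(1/w)+B'(1/w)/w\qquad(0<w\le1/H_*),$$

and $\mu(w)\equiv0$ for $w>1/H_*$. Take $B'=0$ at points where it does not exist or violates (17). On $(0,1/H_*]$, $\mu$ is almost everywhere the derivative of $w\{B(H_*)-B(1/w)\}$.

In Problem B, let $c_k\equiv B(k-1)-B(k)$ and $\phi_k(w)\equiv\sqrt2\cos2\pi kw$. For arbitrary signs $\sigma_k\in\{-1,1\}$, set

$$\nu\equiv\sum_{k>H_*}\sigma_kk^{-3/2}\phi_k,\qquad\mu\equiv\sum_{k>H_*}\sigma_kk^{3/2}c_k\phi_k.$$

The vectors $a_k\equiv(k^{-3/2},k^{3/2}c_k)\in\mathbb R^{p+1}$ satisfy $\|a_k\|^2\le Ck^{-3}$. Hence, for $H\ge H_*$ and any signs,

$$\sup_w\Big\|\sum_{k>H}\sigma_ka_k\phi_k(w)\Big\|^2\le\frac CH,\qquad\int_0^1\Big\|\sum_{k>H}\sigma_ka_k\phi_k\Big\|^2\le\frac C{H^2}.\tag{18}$$

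Let $\mathcal P$ consist of the resulting distributions. In both problems,

$$\theta=B(H_*),\qquad b(1/H)=-B(H).$$

In Problem A this follows by integrating $\mu$. In Problem B it follows because $\mathcal D_H$ projects onto frequencies up to $H$. Define

$$H(m)\equiv\{4m^\kappa/(\kappa p)\}^{1/5}.$$

The constant in $m_0$ is taken large enough that $H(m_0)\ge H_*$.

**Lemma 4.** *Part (a) of the theorem holds with $\hat h_m=1/\lceil H(m)\rceil$ and $\hat v_m=\kappa p\lceil H(m)\rceil$. Moreover, $4H(m)^{-4}\le R_m\le6H(m)^{-4}$ for $m\ge m_0$.*

*Proof.* See Appendix A.3. □

**The prior.** Put

$$p'\equiv\lfloor p/2\rfloor,\qquad D\equiv2+\Big\lceil\frac{\log_2(1/\epsilon)}{2p'}\Big\rceil.$$

Draw $s$ uniformly from $\{0,\ldots,D-1\}$. For $j\ge0$ define

$$H_j\equiv2^{s+Dj}H_*,\qquad\Delta_j\equiv H_j^{-2}/8,\qquad y_j(H)\equiv H^2\Delta_j\min\{1,(2-H/H_j)_+\}.$$

Fix a unit vector $u_*$. Independently of $s$, draw $u_0,u_1,\ldots$ in turn, with $u_j$ uniform on the unit sphere of the subspace orthogonal to $u_*$ and to all $u_l$ with $j-p'<l<j$. This subspace has dimension at least $p-p'\ge p/2$. Set

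$$B(H)\equiv H^{-2}\Big\{\Big(1-\sum_jy_j(H)^2\Big)^{1/2}u_*+\sum_jy_j(H)u_j\Big\}.\tag{19}$$

In Problem B, also draw the signs $\sigma_k$ uniformly and independently. This defines $\pi$.

It must be checked that (19) satisfies (17). Given $H$, let $j_0$ be the first index with $H<2H_{j_0}$. Then $y_j(H)=0$ for $j<j_0$, while for $l\ge0$,

$$y_{j_0+l}(H)\le\tfrac124^{-Dl},\qquad|Hy_{j_0+l}'(H)|\le2\cdot4^{-Dl}\ \text{ almost everywhere.}$$

Thus $\sum_jy_j^2<1/3$, and $\|B'(H)\|\le C_0H^{-3}$ for an absolute constant $C_0$. Any $p'$ consecutive directions are orthonormal, so

$$\big|H^4\|B(H)\|^2-1\big|\le2\sum_j\sum_{l\ge j+p'}y_jy_l\le4^{-Dp'}\le\epsilon/16.$$

The prior is therefore supported on $\mathcal P$.

**Proposition 2.** *There is an absolute constant $\Lambda\ge1$ such that the following holds if the constant in $m_0$ is large enough. Fix $s$, $n\ge m_0$ and $j\ge0$ with $\Lambda H(n)\le H_j\le2^D\Lambda H(n)$. For every estimator $T_n$, under the joint law of the parameter and the data given $s$,*
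$$\Pr\big[\|T_n-\theta-L_n\|>\Delta_j/4\big]\ge1/5.$$
*The same is true with $L_n$ deleted.*

*Proof.* Condition on the information $\mathcal F$ consisting of $s$, the directions $u_l$ with $l<j$, and, in Problem B, the signs $\sigma_k$ with $k\le H_j$.

For $H\le H_j$ and $l\ge j$, the coefficient of $u_l$ in (19) is the constant $\Delta_l$. The coefficient of $u_*$ depends only on $s$ and $H$. Hence all increments of $B$ on $[H_*,H_j]$ are $\mathcal F$-measurable, and so is

$$\theta^\circ\equiv\theta-\sum_{l\ge j}\Delta_lu_l.$$

Since $D\ge2$, we also have $\sum_{l>j}\Delta_l\le\Delta_j/15$.

*A reference distribution.* We construct an $\mathcal F$-measurable distribution $P^\circ$ for one observation with the following property. For any fixed values of all the directions, the likelihood ratio $\mathcal L$ of the data with respect to $(P^\circ)^n$ satisfies

$$E^\circ\mathcal L^2\le e^{p/20}.\tag{20}$$

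In Problem B, $\mathcal L$ is averaged over the remaining signs.

In Problem A, let $P^\circ$ have regression function $\mu^\circ$, equal to $\theta^\circ$ on $(0,1/H_j]$ and to $\mu$ elsewhere. This function is $\mathcal F$-measurable, and $\|\mu-\mu^\circ\|\le CH_j^{-2}$ on $(0,1/H_j]$. Therefore

$$E^\circ\mathcal L^2=\Big(\int_0^1e^{\|\mu-\mu^\circ\|^2}\Big)^n\le\exp(CnH_j^{-5})\le\exp(Cp/\Lambda^5).$$

In Problem B, let $P^\circ$ have regression functions $(\nu^\circ,\mu^\circ)$ obtained by keeping the frequencies $k\le H_j$. Write $\zeta_\sigma\equiv\sum_{k>H_j}\sigma_ka_k\phi_k$ for the omitted part, and let $\sigma'$ be an independent copy of the remaining signs. By (18), $|\zeta_\sigma^T\zeta_{\sigma'}|\le1$ and $\int(\zeta_\sigma^T\zeta_{\sigma'})^2\le CH_j^{-3}$. Since $e^t\le1+t+t^2$ for $|t|\le1$ and $\cosh t\le e^{t^2/2}$,

$$\begin{aligned}E^\circ\mathcal L^2&=E_{\sigma,\sigma'}\Big(\int_0^1e^{\zeta_\sigma^T\zeta_{\sigma'}}\Big)^n\\&\le E_{\sigma,\sigma'}\exp\Big(n\sum_{k>H_j}\sigma_k\sigma_k'\|a_k\|^2+CnH_j^{-3}\Big)\\&\le\exp\big(Cn^2H_j^{-5}+CnH_j^{-3}\big)\le\exp(Cp/\Lambda^3).\end{aligned}$$

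In both problems, (20) follows by choosing $\Lambda$ large.

*The linear term.* In Problem A put $L_n^\circ\equiv0$, which equals $L_n$. In Problem B put

$$L_n^\circ\equiv\frac1n\sum_{i=1}^n\{\nu^\circ(W_i)Z_i+\mu^\circ(W_i)Y_i\}-2\int_0^1\nu^\circ\mu^\circ.$$

This is a function of $\mathcal F$ and the data. By the orthogonality of the $\phi_k$, it has mean zero under the true distribution. By (18), $E\|L_n-L_n^\circ\|^2\le Cp/(nH_j^2)$. Since $2^D\le8\epsilon^{-1/2}$ and $H(n)\le n^{2/5}$, Chebyshev's inequality gives

$$\Pr\big[\|L_n-L_n^\circ\|>\Delta_j/8\big]\le CpH_j^2/n\le C(p/\epsilon)n^{-1/5}\le1/20\tag{21}$$

for $n\ge m_0$.

*Estimation of the new direction.* Let $\hat u\equiv(T_n-\theta^\circ-L_n^\circ)/\Delta_j$, which is a function of $\mathcal F$ and the data. If $\|T_n-\theta-L_n\|\le\Delta_j/4$ and $\|L_n-L_n^\circ\|\le\Delta_j/8$, then

$$\|\hat u-u_j\|\le\tfrac14+\tfrac18+\tfrac1{15}<\tfrac12.$$

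Given $\mathcal F$, the vector $u_j$ is uniform on the unit sphere of a subspace of some dimension $d'\ge p/2$. The points of this sphere within distance $1/2$ of a given point lie in a cap of angular radius $\pi/6$. The area of that cap is at most the area of a hemisphere of radius $1/2$, so its probability is at most $2^{-d'}$. The same bound is immediate when $d'=1$.

Suppose that the directions follow the prior while the data are drawn independently from $(P^\circ)^n$. The event $\|\hat u-u_j\|<1/2$ then has probability at most $2^{-p/2}$. By (20) and the Cauchy–Schwarz inequality, its probability under the true joint law is at most

$$\big(e^{p/20}2^{-p/2}\big)^{1/2}<3/4\qquad(p\ge2).$$

Together with (21), this bounds the probability of $\|T_n-\theta-L_n\|\le\Delta_j/4$ by $4/5$. For the version without $L_n$, use $\hat u=(T_n-\theta^\circ)/\Delta_j$. □

To finish the proof, fix $n\ge m_0$. Let $t$ be the least nonnegative integer with $2^tH_*\ge\Lambda H(n)$, so that $2^tH_*<2\Lambda H(n)$. Given $s$, let $j$ be the first index with $s+Dj\ge t$, and put $U\equiv s+Dj-t$. Then $U$ is uniform on $\{0,\ldots,D-1\}$, and Proposition 2 applies to $j$. By Lemma 4,

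$$\Delta_j^2\ge c\,16^{-U}R_n\qquad\text{at every }P\in\mathcal P.$$

Conditioning on the value of $s$ for which $U=0$ proves part (b).

For part (c), the event $U\le5\omega D$ has probability at least $5\omega$. Since $D\le3+\log_2(1/\epsilon)/(2p')$ and $p'\ge p/3$, on this event

$$16^{-U}\ge2^{-20\omega D}\ge2^{-12}\epsilon^{30\omega/p}.$$

By Proposition 2, the integral in part (c) is therefore at least $5\omega\cdot\frac15=\omega$. □

## 6 Conclusion

When bias and variance are traded off at a polynomial rate and the variance can be estimated, the bandwidths that an accurate selector chooses on subsamples contain a bias correction. For an estimand of dimension $p\ge2$, the guaranteed reduction in squared error outside a proportion of about $\omega$ of the sample sizes is $\epsilon$ raised to a power of order $\omega/p$. The lower bounds show that this order cannot be improved in general, either for kernel averages or for density-weighted averages.

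Three limitations should be recorded. The constants in the exponents of Theorems 1 and 2 do not match. The upper bound holds in probability, and for $\sqrt n$-consistent estimators it concerns the second-order remainder. Finally, the constants in Section 3.2 were chosen to make the proof simple, so the estimator is not offered as a finite-sample procedure. Finding the exact exponent, and a practical version of the ridge regression (8), are natural next problems.

## A Proofs of lemmas not proved in the main text

### A.1 Proof of Lemma 1

Write $b\equiv b(\hat h_m)$ and $V\equiv m^{-\kappa}v(\hat h_m)$. By (5), $\|b\|^2+V\le\frac32R_m$. Evaluate the criterion at $\hat h_m$ for the sample sizes $m/K_0$ and $K_0m$, and use Assumption 1 with $K_0^\rho=3A$. This gives

$$3R_m\le R_{m/K_0}\le\|b\|^2+K_0^\kappa V,\qquad3K_0^{-\kappa}R_m\le R_{K_0m}\le\|b\|^2+K_0^{-\kappa}V.$$

Hence $V\ge K_0^{-\kappa}R_m$ and $\|b\|^2\ge K_0^{-\kappa}R_m$. The bounds on $\hat V(m)$ follow because $V/2\le\hat V(m)\le3V/2$. □

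### A.2 Proof of Lemma 2

Let $m_l\equiv2^{l/G}$, and write

$$\mathsf R_l\equiv R_{m_l},\qquad\mathsf B_l\equiv\|b(\hat h_{m_l})\|^2,\qquad\mathsf V_l\equiv m_l^{-\kappa}v(\hat h_{m_l}).$$

By accuracy,

$$\mathsf R_l\le\mathsf B_l+\mathsf V_l\le(1+\epsilon)\mathsf R_l.\tag{22}$$

Using each selected bandwidth at the neighbouring sample size gives

$$\mathsf R_{l+1}\le\mathsf B_l+\frac{\mathsf V_l}{1+\delta},\qquad\mathsf R_l\le\mathsf B_{l+1}+(1+\delta)\mathsf V_{l+1}.$$

Combining these inequalities with (22),

$$\frac{\delta}{1+\delta}\mathsf V_l-\epsilon\mathsf R_l\le\mathsf R_l-\mathsf R_{l+1}\le\delta\mathsf V_{l+1}+\epsilon\mathsf R_{l+1}.\tag{23}$$

Assumption 1 gives $\sum_{l\ge iG}\mathsf R_l\le CGr_i^2$. Also $\delta\le C/G\le C\sqrt\epsilon$ and $\epsilon G\le2\sqrt\epsilon$. Put $\mathsf S\equiv\delta\sum_{l=iG+1}^{jG}\mathsf V_l$, so that $\mathsf S\le Cr_i^2$. Summing (23) over $iG\le l<jG$ gives

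$$\frac{\mathsf S-\delta\mathsf V_{jG}}{1+\delta}-C\sqrt\epsilon\,r_i^2\le r_i^2-r_j^2\le\mathsf S+C\sqrt\epsilon\,r_i^2.$$

Thus $|\mathsf S-(r_i^2-r_j^2)|\le C\sqrt\epsilon\,r_i^2$. By (22) at the two endpoints,

$$\big|\mathsf S-\mathsf V_{iG}+\mathsf V_{jG}-(\|b_i\|^2-\|b_j\|^2)\big|\le C\sqrt\epsilon\,r_i^2.$$

Replacing each $\mathsf V_l$ by $\hat V(m_l)$ changes the left side by at most $\epsilon(\mathsf S+\mathsf V_{iG}+\mathsf V_{jG})\le C\epsilon r_i^2$. □

### A.3 Proof of Lemma 4

In Problem A, $v(1/H)=H^2\int_0^{1/H}(p+\|\mu\|^2)$ and $\|\mu\|\le CH_*^{-2}$. In Problem B, with subscripts denoting evaluation at $w_1$ and $w_2$,

$$v(1/H)=\iint\mathcal D_H(w_1-w_2)^2\big\{(1+\nu_1^2)(p+\|\mu_2\|^2)+\nu_1\nu_2\,\mu_1^T\mu_2\big\}\,dw_1dw_2,$$

where $\int_0^1\mathcal D_H^2=2H+1$. By (18), in both problems $v(1/H)=\kappa pH\{1+O(1/H_*)\}$ uniformly for $H\ge H_*$.

For large $C_1$, this gives the second inequality in (5). Together with (17), it also shows that $M_m(1/H)$ lies within a factor $1\pm\epsilon/8$ of

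$$H^{-4}+\kappa pH/m^\kappa.$$

The minimum of this expression over real $H$ is $5H(m)^{-4}$, attained at $H(m)$. Rounding $H(m)$ upward increases the value by a factor of at most $1+1/H_*\le1+\epsilon/8$. The stated bounds on $R_m$ follow, and so does

$$M_m(\hat h_m)/R_m\le(1+\epsilon/8)^2/(1-\epsilon/8)\le1+\epsilon.$$

This proves Assumption 3. Since $H(m)^{-4}$ is proportional to $m^{-4\kappa/5}$, Assumption 1 holds with $\rho=\kappa/5$ and any $A\ge2$.

Assumption 2 is immediate in Problem A. In Problem B, $2(\bar g_0-\bar g_{1/H})$ equals $Z$ times the part of $\nu$ above frequency $H$, plus $Y$ times the corresponding part of $\mu$. By (4) and (18),

$$E\|\xi_n(1/H)\|^2\le\frac{Cp}{nH^2}+\frac{2v(1/H)}{n^2}\le C\Big\{\frac{v(1/H)}{n^2}+\frac p{H^5}\Big\}.$$

If $M_m(1/H)\le2R_m$, then $H^{-4}\le3R_m$. Hence $p/H^5\le3pR_m/H_*\le\epsilon R_m$. Markov's inequality now gives Assumption 2 with an absolute constant $A$. □
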